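\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\tE}{\mathbb{E}}
\newcommand{\tP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\act}{\mathsf{a}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{\bf Lossless Data Reduction for Density Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density regression on a massive data set is often carried out on a small set of representative points. We determine how many points are needed if no downstream analysis is to lose anything. The information loss of a reduction is the largest increase in Bayes risk, over all priors and all losses in $[0,1]$, when $N$ observations are replaced by $n$ points and the covariate distribution is unknown. For smoothing spline ANOVA models of order $m$ with at least two covariates, we show that the smallest possible loss is $\min\{1,Nn^{-m-1/2}\}$ up to logarithmic factors. It falls from one to zero near $n=N^{2/(2m+1)}$, the square of the effective dimension, whatever the ANOVA structure and the fixed number of covariates. The upper bound is attained by inserting a weighted subsample into the ordinary likelihood. The lower bound holds for every way of selecting points and attaching side information, already in the additive model. It is caused by the covariates, although they are ancillary: the responses alone could be compressed to about $N^{1/(2m)}$ numbers.
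\end{abstract}

\noindent{\it Keywords:} Density regression; Data reduction; Approximate sufficiency; Bayesian coreset; Smoothing spline ANOVA; Balanced sampling.

\section{Introduction}\label{int}

Density regression estimates the whole conditional distribution of a response $Y$ given covariates $\mathbf X\in\mathbb R^d$. One such model can serve many purposes. For a wind turbine, the conditional density of power output given the weather supports forecasting, the evaluation of shortfall probabilities and the assessment of performance \citep{lee2015}. Smoothing spline analysis of variance (ANOVA) models \citep{gu1995,gu2013} and Bayesian methods \citep{dunson2007} are flexible enough for this task, but they are expensive when the sample size $N$ is large.

Data reduction replaces the sample by $n\ll N$ representative points. Examples include optimal subsampling \citep{wang2018}, support points \citep{mak2018}, kernel thinning \citep{dwivedi2024}, and methods that treat the response and the covariates differently \citep{gong2024,broadbent2025}. For density regression, \citet{chen2022} partition the covariate space, choose conditional support points for the response in each cell, and pass the result to a penalized likelihood estimator. Their error bound has the same order as that of a random subsample of size $n$. They point to the curse of dimensionality as the main limitation, and suggest tailoring the reduction to a low-order ANOVA structure.

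The reduced data are meant to stand in for the full data, often before the downstream analysis has been chosen. We therefore ask how small $n$ can be if they are to be as good as the full data for \emph{every} decision about the conditional density. Exact preservation of all Bayes risks forces sufficiency and may allow no reduction at all \citep{deheide2026}, so the question is one of approximate sufficiency \citep{lecam1964,torgersen1991}. \citet{hayashi2018} answer it for regular parametric families. Bayesian coresets \citep{huggins2016} aim to preserve the posterior under a given prior. For these, \citet{campbell2024} shows that importance sampling needs $n$ proportional to $N$, that at least one point per parameter is necessary, and that polylogarithmic sizes suffice under an alignment condition. In nonparametric density estimation, \citet{turner2021} find the number of points needed to retain the minimax rate, which concerns a single loss function. We are not aware of a sharp result for all decisions in nonparametric regression with an unknown covariate distribution.

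We give such a result for tensor product splines of order $m$. Up to logarithmic factors, the smallest information loss of a reduction to $n$ points is
$$
\min\{1,\;Nn^{-m-1/2}\},
$$
so the critical size is $N^{2/(2m+1)}$. Above it, a single weighted subsample reproduces the posterior under each prior on the model, and its predictive distribution is fully efficient for the continuous ranked probability score (CRPS). Below it, there is a decision problem that the full data solve with probability tending to one and that every reduction fails with probability tending to one. The exponent is the same for the additive model with two covariates and for the saturated model with $d$ covariates. Lossless reduction thus suffers no curse of dimensionality in the exponent, and tailoring it to an ANOVA structure can save at most logarithmic factors.

The main contribution is the lower bound, and an additive log density $\eta_1(x_1,y)+\eta_2(x_2,y)$ shows where it comes from. About $K=N^{1/(2m+1)}$ coefficients of each component can be estimated; this is the effective dimension. The responses enter the likelihood of these coefficients through $O(K)$ sums. The normalizing constant, however, couples the two components through a $K\times K$ contingency table of the covariates. The distribution of this table does not depend on the conditional density. Yet the table determines which combinations of the two components are estimated most accurately, and we show that a lossless reduction has to carry on the order of $K^2$ bits about it.

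Section~\ref{methodology} sets out the model and defines the information loss. Section~\ref{algorithm} gives the algorithm, Section~\ref{theoretical} states the results, and Section~\ref{conclusion} discusses their limits. All proofs follow in the Supplementary Material. Positive constants $c,C,N_0$ depend only on $m$, $d$ and the radius $B$ below, and may change from line to line.

\section{Methodology}\label{methodology}

\subsection{Smoothing spline ANOVA models}

Let $d\ge2$ and write $\bz=(\bx,y)\in\mathcal Z=[0,1]^{d+1}$. Following \citet{gu1995}, we use the logistic transform
$$
f_\eta(y\mid\bx)=\frac{e^{\eta(\bx,y)}}{\int_0^1e^{\eta(\bx,y')}\,dy'},\qquad \ell_\eta(\bz)=\log f_\eta(y\mid\bx).
$$
Fix an integer $m\ge1$; cubic splines have $m=2$. Let $\mathcal H$ be the tensor product of $d+1$ copies of the Sobolev space $W_2^m[0,1]$, with
$$
\|g\|^2=\sum_{\alpha\in\{0,\dots,m\}^{d+1}}\|D^\alpha g\|_{L_2(\mathcal Z)}^2
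$$
and reproducing kernel $R$. Passing to an equivalent norm, such as the one used by \citet{gu2013}, only changes constants. An ANOVA structure is a collection $\mathcal S$ of subsets of $\{1,\dots,d\}$, and the model is
$$
\Theta=\Bigl\{\eta\in\mathcal H:\ \eta=\sum_{u\in\mathcal S}\eta_u(\bx_u,y),\quad \int_0^1\eta(\bx,y)\,dy=0\ \text{for all }\bx,\quad \|\eta\|\le B\Bigr\}.
$$
Our only assumption on $\mathcal S$ is that at least two covariates, say $x_1$ and $x_2$, occur in it.

The full data $\mathbb D_N=\{\bz_i\}_{i=1}^N$ are independent, with $\bx_i\sim P$ and $y_i\mid\bx_i\sim f_\eta$. The covariate distribution $P$ is unknown. It belongs to the class $\mathcal P$ of distributions on $[0,1]^d$ whose density lies between $1/2$ and $3/2$.

\subsection{Reduced data}

A \emph{reduction of size $n$} passes three things to the downstream analyst:
\begin{enumerate}[(a)]
\item a list of at most $n$ distinct indices, together with the corresponding observations;
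\item a string of $\lfloor n\log_2N\rfloor$ bits;
\item a random seed that is independent of $\eta$, $P$ and the data.
\end{enumerate}
The list and the string are arbitrary measurable functions of the data and the seed. We write $W$ for the triple. Some limit on precision is unavoidable, since one real number can encode the whole sample. Up to a constant factor in $n$, the definition covers weighted subsamples, synthetic points and sketches whose entries are stored with $O(\log N)$ bits. In particular it covers conditional support points.

\subsection{Information loss}

A decision problem consists of a prior $\pi$ on $\Theta$, a countable set of actions, and a measurable loss $\Lambda(\eta,\act)\in[0,1]$. Let $\mathcal R_P(\widehat\act)$ be the Bayes risk of a rule $\widehat\act=\widehat\act(W)$, and let $\mathcal R_P^*$ be the infimum of the Bayes risk over rules based on $\mathbb D_N$. The \emph{minimal information loss} is
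$$
\Delta_{N,n}=\inf_{W}\ \sup_{\pi,\Lambda}\ \inf_{\widehat\act}\ \sup_{P\in\mathcal P}\ \{\mathcal R_P(\widehat\act)-\mathcal R_P^*\}\in[0,1],
$$
where $W$ ranges over reductions of size $n$. The reduction is chosen before the decision problem. The rule may depend on the decision problem, but not on $P$. This is a Bayesian form of Le Cam's deficiency, with $P$ as a nuisance parameter.

The full-data posterior $\pi_N(d\eta)\propto\exp\{\sum_i\ell_\eta(\bz_i)\}\pi(d\eta)$ does not depend on $P$. The following standard observation relates it to the information loss, with $\TV$ denoting total variation distance.

\begin{proposition}\label{prop:regret}
Let $\bar\Lambda(\act)=\int\Lambda(\eta,\act)\,\pi_N(d\eta)$. For every rule,
$$
\mathcal R_P(\widehat\act)-\mathcal R_P^*=\tE\bigl\{\bar\Lambda(\widehat\act)-\inf_\act\bar\Lambda(\act)\bigr\}.
$$
If $\widehat\pi$ is a probability measure on $\Theta$ computed from $W$ and $\pi$, then
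$$
\inf_{\widehat\act}\sup_{P\in\mathcal P}\{\mathcal R_P(\widehat\act)-\mathcal R_P^*\}\le2\sup_{P\in\mathcal P}\tE\TV(\pi_N,\widehat\pi).
$$
\end{proposition}

It is therefore enough to approximate the posterior. Conversely, a lower bound on $\Delta_{N,n}$ applies to every method of posterior approximation from reduced data.

\section{Algorithm}\label{algorithm}

We look for nonnegative weights $w_1,\dots,w_N$, at most $n$ of them nonzero, for which the error
$$
Q_w(g)=\sum_{i=1}^N(w_i-1)g(\bz_i)
$$
is small when $g$ is a log density. The weights follow a random walk that starts at the full data. Let $16\le n\le N$, $k=\lfloor n/2\rfloor$ and $\bar w=N/k$. Call the index $i$ \emph{active} if $0<w_i<\bar w$.

\begin{algorithm}\label{alg1}
Balanced representative points for density regression. Start from $w_i=1$ for all $i$.
\begin{enumerate}[Step 1.]
\item Choose a working set. If fewer than $k$ indices are active, stop and return the observations with positive weight, together with their weights. Otherwise let $A$ consist of the first $k$ active indices and form $R_A=(R(\bz_i,\bz_j))_{i,j\in A}$. Let $V_A\subset\mathbb R^A$ be the orthogonal complement of the vector of ones and the $\lfloor k/2\rfloor$ leading eigenvectors of $R_A$.
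\item Move the weights. Let $V$ consist of the vectors in $V_A$ that vanish at the inactive indices. Draw $u$ uniformly from the sphere of radius $\bar w^{1/2}$ in $V$, and extend it by zero outside $A$. Let $\gamma$ be the largest number in $[0,1]$ for which both $w+\gamma u$ and $w-\gamma u$ lie in $[0,\bar w]^N$. Replace $w$ by $w+\gamma u$.
\item Return to Step 1 if more than $k/8$ indices of $A$ are inactive, and to Step 2 otherwise.
\end{enumerate}
An attempt that would need more than $6N$ moves is abandoned, and the algorithm starts again.
\end{algorithm}

Downstream, $\sum_iw_i\ell_\eta(\bz_i)$ is used in place of the log likelihood. In particular, the reduced-data posterior is
$$
\pi_w(d\eta)\propto\exp\Bigl\{\sum_iw_i\ell_\eta(\bz_i)\Bigr\}\pi(d\eta).
$$
The algorithm uses neither the prior nor the ANOVA structure. The selected points are actual observations, and the weighted log likelihood remains concave.

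Each move, and each rank-one update of the projection onto $V$, costs $O(n^2)$ operations. An attempt uses $O(N/n)$ working sets, each costing $O(n^3)$. Since the expected number of attempts is at most two, the expected cost is $O(Nn^2)$. This is more than the $O(Nn)$ cost of conditional support points.

The ingredients of the walk are known. It is a version of the flight phase of the cube method \citep{deville2004,chauvet2006}, with isotropic moves as in \citet{lovett2015} and \citet{bansal2019}. Balancing leading eigenvectors is the idea behind the positive kernel quadrature of \citet{hayakawa2022}, and \citet{neumayer2026} give positive rules with optimal worst-case error. For the posterior we need an exponential moment of the error at each fixed integrand, whose scale is smaller than the worst-case error by a factor $n^{1/2}$. The resulting order $n^{-m-1/2}$ is that of randomized integration \citep{bakhvalov1959,ullrich2017}.

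\section{Theoretical Properties}\label{theoretical}

\subsection{Convergence of the posterior}

Throughout, write
$$
\varepsilon_{N,n}=Nn^{-m-1/2}(\log n)^{md}.
$$
The normalizing constant destroys the ANOVA structure of $\eta$. Our first lemma says that it preserves the tensor product smoothness.

\begin{lemma}\label{lem:algebra}
For every $\eta\in\Theta$, we have $\ell_\eta\in\mathcal H$ and $\|\ell_\eta\|\le C$.
\end{lemma}

In the next two results the data are fixed and arbitrary, and $\tE_w$ averages over the randomness of the algorithm only.

\begin{lemma}\label{lem:walk}
Each attempt of Algorithm~\ref{alg1} succeeds with probability at least $1/2$. At most $n$ of the returned weights are nonzero. For every $g\in\mathcal H$,
\begin{equation}\label{eq:mgf}
\tE_w\bigl\{e^{Q_w(g)}-1-Q_w(g)\bigr\}\le2\bigl\{\exp(C\varepsilon_{N,n}^2\|g\|^2)-1\bigr\}.
\end{equation}
Moreover, $\tE_w\sup_{\|g\|\le1}Q_w(g)^2\le Cn\varepsilon_{N,n}^2$.
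\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose $16\le n\le N$ and $\varepsilon_{N,n}\le1$. For every data set in $\mathcal Z^N$ and every prior on $\Theta$,
$$
\tE_w\bigl\{\chi^2(\pi_w\,\|\,\pi_N)+\KL(\pi_N\,\|\,\pi_w)\bigr\}\le C\varepsilon_{N,n}^2.
$$
Hence the expected symmetrized Kullback-Leibler distance between the two posteriors is at most $C\varepsilon_{N,n}^2$, and $\tE_w\TV(\pi_w,\pi_N)\le C\varepsilon_{N,n}$.
\end{theorem}

The theorem does not require the data to be independent or the model to be correct, and the posterior need not be approximately Gaussian.

We record two consequences for the downstream criteria of \citet{chen2022}. Let $F_\eta$ be the conditional distribution function of $f_\eta$. On a new observation, the expected CRPS of a forecast $F$ exceeds that of $F_\eta$ by
$$
D_2^2(F,F_\eta)=\iint\{F(y\mid\bx)-F_\eta(y\mid\bx)\}^2\,dy\,P(d\bx).
$$
The Bayes forecast from the full data is $\widehat F_N=\int F_\eta\,d\pi_N$, and its reduced-data version is $\widehat F_w=\int F_\eta\,d\pi_w$.

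\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thm:upper}.
\begin{enumerate}[(i)]
\item For every prior and every covariate distribution, with $\eta$ drawn from the prior,
$$
\tE D_2^2(\widehat F_w,F_\eta)\le(1+C\varepsilon_{N,n}^2)\,\tE D_2^2(\widehat F_N,F_\eta).
$$
\item Let $J$ be a squared seminorm on $\mathcal H$ and $\lambda\ge0$. Suppose that $\widehat\eta_w$ minimizes $-N^{-1}\sum_iw_i\ell_\eta(\bz_i)+\lambda J(\eta)/2$ over $\Theta$, and that $\widehat\eta$ does so when all weights equal one. Then
$$
\tE_w\frac1N\sum_{i=1}^N\KL\bigl\{f_{\widehat\eta}(\cdot\mid\bx_i)\,\|\,f_{\widehat\eta_w}(\cdot\mid\bx_i)\bigr\}\le Cn^{-m}(\log n)^{md}.
$$
\end{enumerate}
\end{corollary}

When $\varepsilon_{N,n}\to0$, part (i) gives the full-data excess CRPS with its exact constant, uniformly over priors.

\subsection{Lower bound for all reductions}

We next show that no other reduction does substantially better. This remains true if the reduction is designed with knowledge of the prior and the loss.

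\begin{theorem}\label{thm:lower}
In each of the following cases there are a prior on additive functions $\eta_1(x_1,y)+\eta_2(x_2,y)$ in $\Theta$, a zero-one loss, and a random $P\in\mathcal P$ independent of $\eta$, with the stated property. All univariate marginals of $P$ are uniform. The infima run over all reductions of size $n$ and all downstream rules, and $\tE_P$ averages over $P$.
\begin{enumerate}[(i)]
\item If $N\ge N_0$ and $1\le n\le cN/\log N$, then
$$
\inf_{W,\widehat\act}\tE_P\{\mathcal R_P(\widehat\act)-\mathcal R_P^*\}\ge c\min\bigl\{1,N(n\log N)^{-m-1/2}\bigr\}.
$$
\item If $N\to\infty$ and $n\log N=o(N^{2/(2m+1)})$, then
$$
\tE_P\mathcal R_P^*\to0\qquad\text{and}\qquad\inf_{W,\widehat\act}\tE_P\mathcal R_P(\widehat\act)\to1.
$$
\end{enumerate}
\end{theorem}

The prior is a truncated Gaussian series. The decision problem is to choose an orthogonal matrix, use it to combine the coefficients of the two additive components, and cover the combination with a ball of prescribed radius. The best matrix is determined by the contingency table of $(x_1,x_2)$, which the reduced data cannot carry. The hidden feature of $P$ is invisible in the marginal distribution of any single covariate.

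\subsection{Optimal rate and the role of the covariates}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
For every ANOVA structure involving at least two covariates, $N\ge N_0$ and $2\le n\le cN/\log N$,
$$
c\min\bigl\{1,N(n\log N)^{-m-1/2}\bigr\}\le\Delta_{N,n}\le CNn^{-m-1/2}(\log n)^{md}.
$$
The upper bound holds for all $2\le n\le N$. As $N\to\infty$,
$$
\Delta_{N,n}\to
\begin{cases}
1&\text{if } n=o\bigl(N^{2/(2m+1)}/\log N\bigr),\\
0&\text{if } N^{2/(2m+1)}(\log N)^d\le n\le N.
\end{cases}
$$
\end{theorem}

To see that the covariates are responsible for this threshold, suppose that they remain available downstream and only the responses are compressed. The usual argument by sufficiency in a sieve then applies; see \citet{jirak2026} for its use in Gaussian additive regression.

\begin{proposition}\label{prop:kept}
For $n\ge2$ there are fixed functions $\phi_1,\dots,\phi_n$ on $\mathcal Z$ with the following property. For every prior, a measure $\widehat\pi$ can be computed from $\bx_1,\dots,\bx_N$ and the $n$ sums $\sum_i\phi_\nu(\bz_i)$ such that
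$$
\sup_{P\in\mathcal P}\tE\TV(\pi_N,\widehat\pi)\le CN^{1/2}n^{-m}(\log n)^{md}.
$$
\end{proposition}

For cubic splines, ignoring logarithms, the effective dimension is $N^{1/5}$ and the responses can be summarized by $N^{1/4}$ numbers. A reduced data set that stands on its own needs $N^{2/5}$ points.

\section{Conclusion}\label{conclusion}

We have determined, up to logarithmic factors, the information that must be lost when the data for a smoothing spline ANOVA density regression are reduced to $n$ points. The loss vanishes once $n$ exceeds the square of the effective dimension, and it is total below that size. Although the likelihood is conditional on the covariates, their joint distribution is the most expensive part of the data to retain.

The results have several limits. The two bounds differ by a power of $\log N$ that grows with $d$, and we have not tracked how the constants depend on $d$. The priors must be supported on a Sobolev ball. The lower bound concerns the worst decision problem, so a particular task such as CRPS forecasting may need fewer points. We have not studied the numerical performance of the algorithm. It would be interesting to find the critical size when the covariates have different orders of smoothness, where the proof of Theorem~\ref{thm:lower} suggests a role for the product of the two largest effective dimensions.

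\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\langle M,M'\rangle=\tr(M^\top M')$.

\section{Proofs of Proposition~\ref{prop:regret} and Lemma~\ref{lem:algebra}}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Given the data and the seed, $\eta$ has distribution $\pi_N$. Hence $\mathcal R_P(\widehat\act)=\tE\bar\Lambda(\widehat\act)$ and $\mathcal R_P^*=\tE\inf_\act\bar\Lambda(\act)$. For the second claim, fix $\epsilon>0$ and take the first action whose expected loss under $\widehat\pi$ is within $\epsilon$ of the infimum. The expected losses of any action under $\widehat\pi$ and $\pi_N$ differ by at most $\TV(\pi_N,\widehat\pi)$. Thus $\bar\Lambda(\widehat\act)-\inf_\act\bar\Lambda(\act)\le2\TV(\pi_N,\widehat\pi)+\epsilon$.
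\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
Let $g\in\mathcal H$, and let $G$ be smooth on a neighborhood of the range of $g$. We claim that $\|G\circ g\|$ is bounded in terms of $\|g\|$ and finitely many derivatives of $G$. By approximation we may take $g$ smooth. For $0\ne\alpha\in\{0,\dots,m\}^{d+1}$, the derivative $D^\alpha(G\circ g)$ is a linear combination of terms
$$
G^{(s)}(g)\prod_{i=1}^sD^{\alpha_i}g,\qquad \alpha_1+\dots+\alpha_s=\alpha .
$$
Let $T_i$ be the set of coordinates in which $\alpha_i$ equals $m$. These sets are disjoint. In each coordinate outside $T_i$ one more derivative is available, so we may apply the inequality $\sup u^2\le2\int_0^1(u^2+u'^2)$ there. This gives $|D^{\alpha_i}g(\bz)|^2\le H_i(\bz_{T_i})$ for a function $H_i$ with $\int H_i\le C\|g\|^2$. The $H_i$ depend on disjoint sets of variables, so $\int\prod_iH_i\le(C\|g\|^2)^s$. This proves the claim. The same inequality gives $\|g\|_\infty\le C\|g\|$.

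Taking $G=\exp$ gives $\|e^\eta\|\le C$. Integration over $y$ does not increase the norm, and $\int e^\eta\,dy$ is bounded away from zero and infinity. Taking $G=\log$ finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:walk}}\label{sec:walk}

\paragraph{Eigenvalues.}
Let $\phi_1,\phi_2,\dots$ be the real tensor product trigonometric functions of period two, so that $|\phi_\nu|\le1$. Give a function with frequencies $(j_1,\dots,j_{d+1})$ the weight $\prod_l(1+j_l^2)^{-m}$, and order the functions so that their weights $\kappa_\nu$ are nonincreasing. The classical hyperbolic cross count gives
$$
\kappa_\nu\le C\nu^{-2m}(\log\nu)^{2md},\qquad\nu\ge2;
$$
see \citet[Chapter 4]{dung2018}. There is a bounded linear extension from $W_2^m[0,1]$ to the Sobolev space of period two. Applying it in each coordinate, we can write every $g\in\mathcal H$ as
\begin{equation}\label{eq:fourier}
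g=\sum_\nu c_\nu(g)\phi_\nu\ \text{ on }\mathcal Z,\qquad\sum_\nu c_\nu(g)^2/\kappa_\nu\le C\|g\|^2 .
\end{equation}
For any set $A$ of $k$ indices and any $u\in\mathbb R^A$, the reproducing property and \eqref{eq:fourier} give
$$
u^\top R_Au=\sup_{\|g\|\le1}\Bigl\{\sum_{i\in A}u_ig(\bz_i)\Bigr\}^2\le C\sum_\nu\kappa_\nu\Bigl\{\sum_{i\in A}u_i\phi_\nu(\bz_i)\Bigr\}^2 .
$$
The first $j$ terms on the right form a quadratic form of rank at most $j$, and the others form one with trace at most $Ck\sum_{\nu>j}\kappa_\nu$. By Weyl's inequality, the $(j+i)$th largest eigenvalue of $R_A$ is at most $C(k/i)\sum_{\nu>j}\kappa_\nu$. Take $j=\lfloor k/4\rfloor$ and $i=\lfloor k/2\rfloor+1-j\ge k/4$. It follows that
\begin{equation}\label{eq:eig}
u^\top R_Au\le\lambda_*|u|^2\quad\text{for all }u\in V_A,\qquad\lambda_*=Ck^{1-2m}(\log k)^{2md}.
\end{equation}
At every move, $\dim V\ge k-k/2-1-k/8\ge k/4$, because $k\ge8$.

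\paragraph{Termination.}
The moves preserve $\sum_iw_i=N=k\bar w$. At the end, at most $k$ weights equal $\bar w$ and fewer than $k$ indices are active. So at most $n$ weights are nonzero.

Consider the potential
$$
\Psi=\sum_iw_i(1-w_i/\bar w)+2\,\#\{\text{active indices}\},
$$
which is nonnegative and starts below $3N$. Condition on the past before a move. The step length $\gamma$ is the same for $u$ and $-u$, so $\gamma u$ is symmetric. The first term of $\Psi$ therefore has expected change $-\tE\gamma^2|u|^2/\bar w\le-\tP(\gamma=1)$. If $\gamma<1$, at least one of the two equally likely points $w\pm\gamma u$ has a newly inactive index, and an inactive index never becomes active again. The second term thus has expected change at most $-\tP(\gamma<1)$.

Each move lowers $\Psi$ by at least one in expectation. Without the limit on moves, their expected number is therefore at most $3N$. By Markov's inequality an attempt succeeds with probability at least $1/2$.

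\paragraph{Moments.}
Let $w'$ be the weights at the end of one attempt, successful or not. The output has the distribution of $w'$ given success. For every nonnegative function, its expectation at the output is thus at most twice its expectation at $w'$.

Fix $g$. At a given move let $v$ be the projection of $(g(\bz_i))_{i\in A}$ onto $V$. By \eqref{eq:eig}, $|v|^2\le\lambda_*\|g\|^2$. The move adds $\gamma u^\top v$ to $Q_w(g)$. A centered isotropic Gaussian vector in $V$ with mean squared length $\bar w$ is an independent scalar multiple of $u$, and the multiplier has second moment one. By Jensen's inequality, the even moments of $u^\top v$ are at most the corresponding Gaussian moments. Hence, given the past,
$$
\tE e^{\gamma u^\top v}=\tE\cosh(\gamma u^\top v)\le\tE\cosh(u^\top v)\le\exp\Bigl(\frac{\bar w|v|^2}{2\dim V}\Bigr)\le\exp\Bigl(\frac{2\bar w\lambda_*\|g\|^2}{k}\Bigr).
$$
There are at most $6N$ moves, so $\tE Q_{w'}(g)=0$ and
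$$
\tE e^{Q_{w'}(g)}\le\exp(12N^2k^{-2}\lambda_*\|g\|^2)\le\exp(C\varepsilon_{N,n}^2\|g\|^2).
$$
Since $e^x-1-x\ge0$, this proves \eqref{eq:mgf}.

Finally, $\sup_{\|g\|\le1}Q_w(g)^2$ is the squared norm of $\sum_i(w_i-1)R(\bz_i,\cdot)$. During an attempt this is a martingale in $\mathcal H$. Its increments have squared norm $\gamma^2u^\top R_Au\le\bar w\lambda_*$. The expectation at the output is therefore at most $12N\bar w\lambda_*\le Cn\varepsilon_{N,n}^2$. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\bar\ell=\int\ell_\eta\,\pi_N(d\eta)$, which does not depend on $w$. By Lemma~\ref{lem:algebra}, $\|\ell_\eta-\bar\ell\|\le C$. Let $r(\eta)=Q_w(\ell_\eta-\bar\ell)$. Then $\int r\,d\pi_N=0$ and
$$
\frac{d\pi_w}{d\pi_N}=\frac{e^r}{Z},\qquad Z=\int e^r\,d\pi_N\ge1,
$$
by Jensen's inequality. Consequently
\begin{align*}
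\chi^2(\pi_w\,\|\,\pi_N)&=Z^{-2}\int e^{2r}\,d\pi_N-1\le\int(e^{2r}-1-2r)\,d\pi_N,\\
\KL(\pi_N\,\|\,\pi_w)&=\log Z\le\int(e^r-1-r)\,d\pi_N .
\end{align*}
Take expectations and apply \eqref{eq:mgf} for each $\eta$, with $g=2(\ell_\eta-\bar\ell)$ and $g=\ell_\eta-\bar\ell$. The remaining claims follow from $\KL\le\chi^2$ and $4\TV^2\le\chi^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $v_N=\int D_2^2(\widehat F_N,F_\eta)\,d\pi_N$. We have
$$
\widehat F_w-\widehat F_N=\int(F_\eta-\widehat F_N)\Bigl(\frac{d\pi_w}{d\pi_N}-1\Bigr)d\pi_N ,
$$
so the Cauchy-Schwarz inequality gives $D_2^2(\widehat F_w,\widehat F_N)\le\chi^2(\pi_w\,\|\,\pi_N)\,v_N$. Given the data and the weights, $F_\eta$ has mean $\widehat F_N$. The conditional expectation of $D_2^2(\widehat F_w,F_\eta)$ is thus $v_N+D_2^2(\widehat F_w,\widehat F_N)$. Average over the weights using Theorem~\ref{thm:upper}, and then over the data.

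(ii) Let $\mathcal L$ be the criterion with unit weights. Optimality of $\widehat\eta_w$ gives $\mathcal L(\widehat\eta_w)-\mathcal L(\widehat\eta)\le2N^{-1}\sup_{\eta\in\Theta}|Q_w(\ell_\eta)|$. Since $\Theta$ is convex, the derivative of $\mathcal L$ at $\widehat\eta$ in the direction $\widehat\eta_w-\widehat\eta$ is nonnegative. Hence the same difference is at least the Bregman divergence of $\mathcal L$. That divergence is the average Kullback-Leibler divergence in the statement plus $\lambda J(\widehat\eta_w-\widehat\eta)/2\ge0$. Now apply Lemma~\ref{lem:algebra} and the last bound of Lemma~\ref{lem:walk}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use three classical facts.
\begin{itemize}
\item The Gaussian probability of a ball of given radius is largest when the ball is centered at the mean \citep{anderson1955}.
\item The operator norm of a $K\times K$ matrix of independent random signs, divided by $K^{1/2}$, converges to $2$ in probability \citep{yin1988}.
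\item A standard Gaussian vector in $\mathbb R^p$ has length exceeding $2p^{1/2}$ with probability at most $e^{-p/2}$.
\end{itemize}
We also need an expansion of the probability of a ball.

\begin{lemma}\label{lem:ball}
Let $E$ be a symmetric $K\times K$ matrix with $\|E\|_F\le1/2$, and let $q(E)$ be the probability that a $N(0,I+E)$ vector has squared length at most $K$. Then
$$
|q(E)-q(0)+s_K\tr E|\le C\|E\|_F^2
$$
for a number $s_K\ge cK^{-1/2}$ that does not depend on $E$.
\end{lemma}

\begin{proof}
Let $\xi\sim N(0,I)$, let $\rho(\xi)$ be the density of $N(0,I+E)$ with respect to $N(0,I)$, and put $\rho_1(\xi)=1+(\xi^\top E\xi-\tr E)/2$. Direct calculation gives
$$
\tE\rho^2=\det(I-E^2)^{-1/2},\qquad\tE\rho\rho_1=\tE\rho_1^2=1+\tr(E^2)/2 .
$$
Thus $\tE(\rho-\rho_1)^2=\det(I-E^2)^{-1/2}-1-\tr(E^2)/2\le C\|E\|_F^4$. By rotational invariance,
$$
\tE\bigl[1\{|\xi|^2\le K\}(\rho_1-1)\bigr]=\frac{\tr E}{2K}\,\tE\bigl[1\{|\xi|^2\le K\}(|\xi|^2-K)\bigr]=-s_K\tr E,
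$$
where $s_K=\tE\bigl||\xi|^2-K\bigr|/(4K)$. The central limit theorem gives $s_K\ge cK^{-1/2}$.
\end{proof}

\paragraph{Step 1. The prior, the design and the loss.}
Set $K=\lceil(288\,n\log N)^{1/2}\rceil$. An integer $L\ge1$ and numbers $t,T>0$ will be chosen in Steps 5 and 6. Write
$$
a=\frac{Nt^2}{KL},\qquad b=t(KL)^m,\qquad\delta=(K^2/N)^{1/4}.
$$
In Steps 1 to 4 we assume that $a$, $b$, $\delta$ and $1/K$ are below a sufficiently small constant.

Fix a nonzero smooth function $\beta:\mathbb R\to[0,1]$ supported in $(0,1/2)$. Fix also a nonzero smooth function $\zeta:\mathbb R\to[-1,1]$ supported in $(0,1)$, with $\zeta(1-y)=-\zeta(y)$. For $j\le K$ and $l\le L$ put $\beta_j(x)=\beta(Kx-j+1)$ and $\zeta_l(y)=\zeta(Ly-l+1)$. Let
$$
\bm\beta(\bx)=\bigl(\beta_1(x_1),\dots,\beta_K(x_1),\beta_1(x_2),\dots,\beta_K(x_2)\bigr)^\top,\qquad|\bm\beta(\bx)|^2\le2.
$$
For $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_l\in\mathbb R^{2K}$, define
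$$
\eta_\theta(\bx,y)=t\sum_{l=1}^L\zeta_l(y)\,\bm\beta(\bx)^\top\theta_l .
$$
The map $\theta\mapsto\eta_\theta$ is injective, and $\eta_\theta$ is additive with zero integral over $y$. The prior makes $\theta$ standard Gaussian conditioned on the ball $\mathcal B=\{|\theta|\le3(2KL)^{1/2}\}$. The bumps belonging to each covariate have disjoint supports, so for $\theta\in\mathcal B$,
\begin{equation}\label{eq:norms}
\|\eta_\theta\|\le Cb,\qquad\|\eta_\theta\|_{L_2}\le Ct,\qquad\|\eta_\theta\|_\infty\le6t(KL)^{1/2}\le1 .
\end{equation}
In particular $\eta_\theta\in\Theta$.

Let $v$ equal $1$ on $[0,1/2)$, $-1$ on $[1/2,1)$ and $0$ elsewhere, and put $v_j(x)=v(Kx-j+1)$. Draw a $K\times K$ matrix $\sigma$ of independent random signs, independently of $\theta$. Let $P$ have density
$$
p_\sigma(\bx)=1+\frac12\sum_{j,j'}\sigma_{jj'}v_j(x_1)v_{j'}(x_2).
$$
It belongs to $\mathcal P$ and has uniform univariate marginals. By Jensen's inequality $\int e^{\eta_\theta}\,dy\ge1$. Given $(\sigma,\theta)$, each observation therefore has density at most $3e/2<5$ on $\mathcal Z$.

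An action consists of an orthogonal $K\times K$ matrix $O$ and centers $\mathbf c_1,\dots,\mathbf c_L\in\mathbb R^K$, taken from a countable dense set of such choices. Put $U_O=2^{-1/2}(I,\ O)$, a $K\times2K$ matrix with orthonormal rows, and $\alpha=a\int\zeta^2\int\beta^2$. The action \emph{succeeds} if
\begin{equation}\label{eq:success}
(1+\alpha)\sum_{l=1}^L|U_O\theta_l-\mathbf c_l|^2\le T .
\end{equation}
The loss is zero on success and one otherwise. Fix any reduction of size $n$ and any downstream rule, and let $\widehat O$ be the matrix that the rule chooses.

\paragraph{Step 2. A good event.}
Define
$$
h_l=t\sum_i\zeta_l(y_i)\bm\beta(\bx_i),\qquad h=(h_1,\dots,h_L),\qquad\Gamma=\frac{t^2\int\zeta^2}{L}\sum_i\bm\beta(\bx_i)\bm\beta(\bx_i)^\top .
$$
Since $v=1$ on the support of $\beta$, with $c_1=(\int\zeta^2)(\int\beta)^2$ we have
$$
\Gamma_\sigma:=\tE(\Gamma\mid\sigma)=\alpha I+\begin{pmatrix}0&M_\sigma\\M_\sigma^\top&0\end{pmatrix},\qquad M_\sigma=\frac{c_1a}{K}\Bigl(\mathbf 1\mathbf 1^\top+\frac\sigma2\Bigr).
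$$
Let $\mathcal G$ be the event that
\begin{equation}\label{eq:good}
\|\Gamma-\Gamma_\sigma\|_F\le\delta a,\qquad|h|^2\le2KL,\qquad\|\sigma\|_{\rm op}\le3K^{1/2},\qquad\langle\sigma,\widehat O\rangle\le K^{3/2}/6 .
\end{equation}
We bound the probability that each condition fails.

For the first, independence gives $\tE\|\Gamma-\Gamma_\sigma\|_F^2\le4Nt^4/L^2=4a^2\delta^4$. It fails with probability at most $4\delta^2$.

For the second, condition on $(\sigma,\theta)$. Each of the $2KL$ coordinates of $h$ is a sum of $N$ independent terms. These are bounded by $t$ and vanish outside a box of volume $1/(KL)$, and each point of $\mathcal Z$ lies in at most two of the boxes. The variances thus add up to at most $10Nt^2=10aKL$. In the means we may replace $f_{\eta_\theta}$ by $f_{\eta_\theta}-1$, because $\int\zeta_l=0$. By \eqref{eq:norms}, $\|f_{\eta_\theta}-1\|_{L_2}\le Ct$. The Cauchy-Schwarz inequality on each box gives
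$$
|\tE(h\mid\sigma,\theta)|^2\le\frac{CN^2t^2}{KL}\,\|f_{\eta_\theta}-1\|_{L_2}^2\le Ca^2KL .
$$
So the second condition fails with probability at most $Ca$.

The third fails with probability tending to zero as $K\to\infty$.

The fourth is the only place where the size of the reduction is used. We take a union bound over selections, as \citet{turner2021} do in their lower bound. Condition on the seed, and fix an index list $\mathcal I$ and a bit string. The matrix that the rule would choose is then a function of $\bz_{\mathcal I}=(\bz_i)_{i\in\mathcal I}$ alone. The joint distribution of $(\sigma,\bz_{\mathcal I})$ is at most $5^n$ times the distribution under which $\bz_{\mathcal I}$ is uniform and independent of $\sigma$. For a fixed orthogonal $O$ we have $\|O\|_F^2=K$, so Hoeffding's inequality gives
$$
\tP\bigl(\langle\sigma,O\rangle>K^{3/2}/6\bigr)\le e^{-K^2/72}\le N^{-4n}.
$$
There are at most $(N+1)^n$ lists and $N^n$ strings. The fourth condition therefore fails with probability at most $\{5N(N+1)\}^nN^{-4n}\le1/N$ for $N\ge6$.

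Altogether, uniformly over reductions and rules,
\begin{equation}\label{eq:pgood}
\tP(\mathcal G^c)\le Ca+4\delta^2+o(1)\qquad(N\to\infty).
\end{equation}

\paragraph{Step 3. The posterior is nearly Gaussian.}
Let $\theta\in\mathcal B$. By the antisymmetry of $\zeta$, we have $\int e^{\eta_\theta}\,dy=\int\cosh\eta_\theta\,dy$. Since $|\eta_\theta|\le1$,
$$
\Bigl|\log\int e^{\eta_\theta}\,dy-\frac12\int\eta_\theta^2\,dy\Bigr|\le C\int\eta_\theta^4\,dy\le Ct^2KL\int\eta_\theta^2\,dy .
$$
Also $\sum_i\int\eta_\theta(\bx_i,y)^2\,dy=\sum_l\theta_l^\top\Gamma\theta_l$. On $\mathcal G$ we have $\|\Gamma\|_{\rm op}\le Ca$, so this sum is at most $CaKL$. Because $t^2(KL)^2\le b^2$, we obtain
$$
\sup_{\theta\in\mathcal B}\Bigl|\sum_i\ell_{\eta_\theta}(\bz_i)-\sum_l\bigl(h_l^\top\theta_l-\tfrac12\theta_l^\top\Gamma\theta_l\bigr)\Bigr|\le Cab^2 .
$$
Put $H=I+\Gamma$. Let $\mu$ be the distribution under which the $\theta_l$ are independent $N(H^{-1}h_l,H^{-1})$. The last display shows that $\pi_N$ is within $Cab^2$ in total variation of $\mu$ conditioned on $\mathcal B$. Since $H\succeq I$, on $\mathcal G$ the mean of $\mu$ has length at most $(2KL)^{1/2}$, and its covariance is at most the identity. Hence $\mu(\mathcal B^c)\le e^{-KL}$, and
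\begin{equation}\label{eq:tv}
\TV(\pi_N,\mu)\le Cab^2+e^{-KL}\qquad\text{on }\mathcal G .
\end{equation}

\paragraph{Step 4. The effect of the orthogonal matrix.}
We work on $\mathcal G$. Write $H=(1+\alpha)(I+F)$, where $F=(\Gamma-\alpha I)/(1+\alpha)$ satisfies $\|F\|_F\le Ca$. Under $\mu$, the vectors $(1+\alpha)^{1/2}U_O\theta_l$ are independent Gaussians with covariance
$$
I+E_O=U_O(I+F)^{-1}U_O^\top,\qquad\|E_O\|_F\le Ca .
$$
By Anderson's inequality, the largest $\mu$-probability of \eqref{eq:success} over the centers is
$$
q_O=\tP\Bigl(\sum_{l=1}^L|\xi_l|^2\le T\Bigr),\qquad\xi_1,\dots,\xi_L\ \text{independent }N(0,I+E_O).
$$
We have $\|(I+F)^{-1}-I+F\|_F\le Ca^2$, and $|\tr(U_OMU_O^\top)|\le K^{1/2}\|M\|_F$ for every $M$. Moreover $\tr\{U_O(\Gamma_\sigma-\alpha I)U_O^\top\}=\langle M_\sigma,O\rangle$, $|\mathbf 1^\top O\mathbf 1|\le K$ and $|\langle\sigma,O\rangle|\le K^{3/2}$. Together with the first condition in \eqref{eq:good}, these give
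$$
\Bigl|\frac{\tr E_O}{aK^{1/2}}+\frac{c_1}{2}\,\frac{\langle\sigma,O\rangle}{K^{3/2}}\Bigr|\le C(a+\delta+K^{-1/2})\qquad\text{for every orthogonal }O .
$$
Let $O^*$ be an orthogonal polar factor of $\sigma$. Then $\langle\sigma,O^*\rangle$ is the sum of the singular values of $\sigma$, which is at least $\|\sigma\|_F^2/\|\sigma\|_{\rm op}\ge K^{3/2}/3$. Comparing with the last condition in \eqref{eq:good}, we conclude that
\begin{equation}\label{eq:traces}
\tr E_{O^*}\le-\frac{c_1}{7}aK^{1/2},\qquad\tr E_{\widehat O}\ge-\frac{c_1}{11}aK^{1/2}.
\end{equation}

The $\mu$-probability of success is continuous in the action, so restricting to a dense set of actions does not lower its supremum. On $\mathcal G$, we therefore have
\begin{equation}\label{eq:two}
\inf_\act\bar\Lambda(\act)\le1-q_{O^*}+\TV(\pi_N,\mu),\qquad\bar\Lambda(\widehat\act)\ge1-q_{\widehat O}-\TV(\pi_N,\mu).
\end{equation}

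\paragraph{Step 5. Proof of part (i).}
Take $L=1$, $T=K$ and $t=c_2\min\{K^{-m},(K/N)^{1/2}\}$, with $c_2$ a small constant. Then
$$
b\le c_2,\qquad a=c_2^2\min\{1,NK^{-2m-1}\}.
$$
The number $\delta$ is small because $n\le cN/\log N$, and $K\to\infty$ as $N\to\infty$. By \eqref{eq:pgood} we may arrange that $\tP(\mathcal G)\ge1/2$. On $\mathcal G$, Lemma~\ref{lem:ball} and \eqref{eq:traces} give $q_{O^*}-q_{\widehat O}\ge c_3a-Ca^2$, where $c_3>0$ and $C$ do not depend on $c_2$. By \eqref{eq:tv} and \eqref{eq:two},
$$
\bar\Lambda(\widehat\act)-\inf_\act\bar\Lambda(\act)\ge c_3a-Ca^2-Cab^2-2e^{-K}\ge c_3a/2 .
$$
The last step holds for small $c_2$ and large $N$, since $a\ge c_2^2K^{-2m-1}$. Outside $\mathcal G$ the left side is nonnegative. Proposition~\ref{prop:regret}, averaged over $\sigma$, shows that the excess risk is at least $c_3a/4$. As $K^2\le Cn\log N$, this proves part (i).

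\paragraph{Step 6. Proof of part (ii).}
Here $K=o(N^{1/(2m+1)})$. Take
$$
L=\lfloor N^{1/(2m+1)}/K\rfloor\to\infty,\qquad t^2=\frac{KL^{3/4}}{N},\qquad T=L\Bigl(K-\frac{c_1}{9}aK^{1/2}\Bigr).
$$
Then $a=L^{-1/4}\to0$, $b^2=a(KL)^{2m+1}/N\le a$ and $\delta\to0$. Thus $\tP(\mathcal G)\to1$, and the bound in \eqref{eq:tv} tends to zero.

On $\mathcal G$, the sum $\sum_l|\xi_l|^2$ has mean $L(K+\tr E_O)$ and variance $2L\|I+E_O\|_F^2\le CKL$. By \eqref{eq:traces}, the mean is below $T$ for $O=O^*$ and above $T$ for $O=\widehat O$, in each case by at least $cLaK^{1/2}$. Chebyshev's inequality gives
$$
1-q_{O^*}\le\frac{C}{La^2},\qquad q_{\widehat O}\le\frac{C}{La^2},
$$
and $La^2=L^{1/2}\to\infty$. Taking expectations in \eqref{eq:two} proves part (ii), since all bounds are uniform over reductions and rules. \qed

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:kept}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
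A supremum over $P$ is at least an average over $P$. The lower bound and the limit one therefore follow from Theorem~\ref{thm:lower}.

For the upper bound, let $n'=\lfloor n/(m+5)\rfloor$. If $n'<16$ or $\varepsilon_{N,n'}>1$, then $\varepsilon_{N,n}\ge c$ and the claim follows from $\Delta_{N,n}\le1$. Otherwise run Algorithm~\ref{alg1} with $n'$ in place of $n$, and round each weight down to a multiple of $N^{-m-2}$. Each weight then takes at most $(m+4)\log_2N$ bits, so we have a reduction of size $n$. Rounding changes the weighted log likelihood by at most $CN^{-m-1}$, uniformly on $\Theta$. It thus changes the posterior by at most $CN^{-m-1}\le C\varepsilon_{N,n}$ in total variation. Theorem~\ref{thm:upper} and Proposition~\ref{prop:regret} give $\Delta_{N,n}\le C\varepsilon_{N,n}$. Finally, $N^{2/(2m+1)}(\log N)^d\le n\le N$ implies $\varepsilon_{N,n}\le(\log N)^{-d/2}$.
\end{proof}

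\begin{proof}[Proof of Proposition~\ref{prop:kept}]
Use the functions of Section~\ref{sec:walk} and put $\eta^{(n)}=\sum_{\nu\le n}c_\nu(\eta)\phi_\nu$. By \eqref{eq:fourier}, $\|\eta^{(n)}\|_\infty\le C$ and $\|\eta-\eta^{(n)}\|_{L_2}^2\le C\kappa_n$. The measure
$$
\widehat\pi(d\eta)\propto\exp\Bigl\{\sum_i\ell_{\eta^{(n)}}(\bz_i)\Bigr\}\pi(d\eta)
$$
depends only on the covariates and the $n$ sums. Let $\tP$ and $\tP'$ be the joint distributions of $(\eta,\mathbb D_N)$ when the responses are generated by $f_\eta$ and $f_{\eta^{(n)}}$. Their posteriors are $\pi_N$ and $\widehat\pi$, so $\tE\TV(\pi_N,\widehat\pi)\le2\TV(\tP,\tP')$. The second derivative of the log normalizing constant is a variance under a bounded density. Hence
$$
\KL\{f_\eta(\cdot\mid\bx)\,\|\,f_{\eta^{(n)}}(\cdot\mid\bx)\}\le C\int(\eta-\eta^{(n)})^2\,dy .
$$
It follows that $\KL(\tP\,\|\,\tP')\le CN\kappa_n$, and Pinsker's inequality completes the proof.
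\end{proof}

\end{document}
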